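\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Tensor Matched Subspace Detection without the Matrix Bernstein Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a partially observed tensor belongs to a given subspace can be tested through the residual energy of its samples. Li, Liu, and Sun bounded this energy from both sides, under tubal-sampling and under elementwise-sampling, by means of six lemmas that rest on the scalar, vector, and matrix Bernstein inequalities. In this paper, we obtain both theorems, with the same constants and the same probability, from one short self-contained argument. First, the two estimators are written as a single least-squares problem. Secondly, the sampled Gram matrix is controlled without matrix concentration theory: its exponential is the average of a random product of contractions, and the mean square norm of that product shrinks whenever a new factor appears. The remaining terms need only a power series expansion. Finally, we note that the argument permits a smaller coherence parameter and sampling without replacement.
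\end{abstract}

\begin{IEEEkeywords}
Matched subspace detection, transform-based tensor model, missing data, random contractions.
\end{IEEEkeywords}

\section{Introduction}

Adaptive algorithms for matrix and tensor completion must repeatedly decide, from a few samples, whether a signal has a component outside a known subspace \cite{KS2013}. The usual test fits the samples by least squares and examines the residual. Balzano, Recht, and Nowak \cite{BRN2010} showed that, for vectors, the energy of this residual is nearly proportional to the energy of the whole signal outside the subspace. Krishnamurthy and Singh \cite{KS2013} improved the dependence on the coherence of the signal. Li, Liu, and Sun \cite{LLS2017} gave bounds of the same form for third-order tensors in the transform-based model of \cite{KKA2015,LW2017}.

The analysis, which goes back to \cite{BRN2010}, involves three quantities: the sampled energy, a cross term, and the smallest eigenvalue of the sampled Gram matrix. The eigenvalue is the deep part. Both \cite{BRN2010} and \cite{LLS2017} bound it by the matrix Bernstein inequality, whose standard proofs use the Golden--Thompson inequality \cite{AW2002}, Lieb's concavity theorem \cite{Tropp2012}, or a matrix form of Stein's method \cite{MJCFT2014}.

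In this paper, we keep the three quantities and remove that machinery. From each sample we form a contraction, and we multiply the contractions along a random word of Poisson length. Averaging over the word gives an exponential of the Gram matrix. Averaging over the samples instead, the squared Frobenius norm shrinks by a fixed factor at each new letter and cannot grow at a repeated letter. Jensen's inequality compares the two averages and yields the eigenvalue bound. The whole proof has two lemmas, both proved in full, and it treats the two sampling patterns at once. It takes for granted only the inequalities of Markov, Jensen, and Cauchy--Schwarz.

The ingredients have the following origins. The idea that new letters make progress while repeated letters do no harm appears in Pak's work on random walks on groups with random generators \cite{Pak1999}. The estimate for a single new letter is the one familiar from the randomized Kaczmarz method \cite{SV2009}; see \cite{HNTW2022} for products of independent contractions. Our eigenvalue bound is slightly weaker than the matrix Chernoff bound \cite{Tropp2012}, and what we contribute is its derivation, which we have not seen elsewhere. Our second lemma is classical, being due to Bernstein for scalars and to Pinelis and Sakhanenko \cite{PS1986} for vectors. We claim no novelty for it or for its proof.

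Section \ref{sec:model} recalls the tensor model and the two estimators. Section \ref{sec:main} proves the main theorems, and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs of the two lemmas.

\section{Notations and Problem Statement}
\label{sec:model}

\subsection{Notations}

We follow the notation of \cite{LLS2017}. Thus $[n]=\{1,\ldots,n\}$, the superscript $^H$ is the conjugate transpose, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|$ are the Euclidean, Frobenius, and spectral norms. The positive semidefinite order is written $\preceq$, and logarithms are natural. A third-order tensor $\mathcal{A}$ has tubes $\mathcal{A}(i,j,:)$ and frontal slices $\mathcal{A}^{(k)}=\mathcal{A}(:,:,k)$. For $\mathcal{Y}\in\mathbb{R}^{n_1\times1\times n_3}$, put $\|\mathcal{Y}\|_{\infty^*}=\max_j\|\mathcal{Y}(j,1,:)\|_2$.

\subsection{Transform-based Tensor Model}

Fix an invertible linear transform $\mathcal{L}$ on tubes of length $n_3$, and let $\widehat{\mathcal{A}}$ be the result of applying $\mathcal{L}$ to every tube of $\mathcal{A}$. The product, transpose, and identity are defined slice by slice:
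\[
(\widehat{\mathcal{A}\bullet\mathcal{B}})^{(k)}=\widehat{\mathcal{A}}^{(k)}\widehat{\mathcal{B}}^{(k)},\qquad
(\widehat{\mathcal{A}^\dagger})^{(k)}=(\widehat{\mathcal{A}}^{(k)})^H,\qquad
\widehat{\mathcal{I}}^{(k)}=\bm{I}.
\]
The transformed slices may be complex, as for the discrete Fourier transform (DFT), but the tensors themselves are real. For tubal-sampling we use the standing assumption of \cite[Sec.~II-A]{LLS2017}: there is a constant $c>0$ with
\begin{equation}\label{eq:c}
\|\mathcal{L}(\bm{a})\|_F=c\|\bm{a}\|_F\quad\text{for every tube }\bm{a}.
\end{equation}

Let $\mathcal{U}\in\mathbb{R}^{n_1\times n_2\times n_3}$ satisfy $\mathcal{U}^\dagger\bullet\mathcal{U}=\mathcal{I}$. Its columns span $\mathcal{S}=\{\mathcal{U}\bullet\mathcal{C}:\mathcal{C}\in\mathbb{R}^{n_2\times1\times n_3}\}$, and $\mathcal{P}=\mathcal{U}\bullet\mathcal{U}^\dagger$ projects onto $\mathcal{S}$. The map $\text{unfold}$, which stacks frontal slices, takes $\mathcal{S}$ to a subspace $\bm{S}\subset\mathbb{R}^{n_1n_3}$ of dimension $n_2n_3$. Let the columns of $\bm{V}$ be an orthonormal basis of $\bm{S}$, and put $\bm{P}_{\bm{S}}=\bm{V}\bm{V}^H$. The two coherences are
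\[
\mu(\mathcal{S})=\frac{n_1}{n_2}\max_j\|\mathcal{P}\bullet\mathcal{E}_j\|_F^2,\qquad
\mu(\bm{S})=\frac{n_1}{n_2}\max_j\|\bm{P}_{\bm{S}}\bm{e}_j\|_2^2,
\]
where $\bm{e}_j$ is a standard basis vector of the appropriate length and $\widehat{\mathcal{E}}_j^{(k)}=\bm{e}_j$ for all $k$.

\subsection{Problem Formulation}

Given samples of $\mathcal{T}\in\mathbb{R}^{n_1\times1\times n_3}$, we wish to decide whether $\mathcal{T}\in\mathcal{S}$. As in the proofs of \cite{LLS2017}, the indices $\Omega(1),\ldots,\Omega(m)$ are independent and uniform, and repeated indices count with multiplicity. Remark \ref{rem:without} covers distinct indices. A subscript $\Omega$ selects the sampled rows or horizontal slices.

\textbf{Tubal-sampling:} The indices lie in $[n_1]$, and the estimator is $\|\mathcal{T}_\Omega-\mathcal{P}_\Omega\bullet\mathcal{T}_\Omega\|_F^2$, where $\mathcal{P}_\Omega=\mathcal{U}_\Omega\bullet(\mathcal{U}_\Omega^\dagger\bullet\mathcal{U}_\Omega)^{-1}\bullet\mathcal{U}_\Omega^\dagger$. A pseudoinverse is used in any singular slice.

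\textbf{Elementwise-sampling:} The indices lie in $[n_1n_3]$, and the estimator is $\|\bm{t}_\Omega-\bm{P}_\Omega\bm{t}_\Omega\|_2^2$, where $\bm{t}=\text{unfold}(\mathcal{T})$ and $\bm{P}_\Omega$ is the orthogonal projection onto the range of $\bm{V}_\Omega$. This range is the same for every basis of $\bm{S}$.

Both estimators vanish if $\mathcal{T}\in\mathcal{S}$, so we assume $\mathcal{T}\notin\mathcal{S}$. Write
\[
\mathcal{Y}=\mathcal{T}-\mathcal{P}\bullet\mathcal{T},\qquad \bm{y}=\bm{t}-\bm{P}_{\bm{S}}\bm{t}.
\]
Since $\bm{y}$ is the orthogonal projection of $\text{unfold}(\mathcal{Y})$ onto $\bm{S}^\perp$, we have $\|\bm{y}\|_2=\cos(\theta)\|\mathcal{Y}\|_F$, where $\theta$ is the angle between $\text{unfold}(\mathcal{Y})$ and $\bm{S}^\perp$.

\section{Energy Estimation and Main Theorems}
\label{sec:main}

We first put the two estimators in a common form, and then bound that form once.

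\subsection{Energy Estimation}

Consider matrices $\bm{B}_j$ with $d$ columns and vectors $\bm{z}_j$, $j\in[n]$, such that
\begin{equation}\label{eq:model}
\begin{gathered}
\frac1n\sum_{j}\bm{B}_j^H\bm{B}_j=\bm{I},\qquad
\sum_{j}\bm{B}_j^H\bm{z}_j=\bm{0},\qquad
\frac1n\sum_{j}\|\bm{z}_j\|_2^2=1,\\
\|\bm{B}_j\|^2\le K,\qquad \|\bm{z}_j\|_2^2\le\nu\qquad(j\in[n]).
\end{gathered}
\end{equation}
These conditions force $K\ge1$ and $\nu\ge1$. For indices sampled from $[n]$, define
\[
R=\min_{\bm{a}}\sum_{i=1}^m\|\bm{z}_{\Omega(i)}-\bm{B}_{\Omega(i)}\bm{a}\|_2^2 .
\]

For tubal-sampling, take
\begin{equation}\label{eq:tubal}
n=n_1,\quad d=n_2n_3,\quad K=c^2n_2\mu(\mathcal{S}),\quad \nu=n_1\|\mathcal{Y}\|_{\infty^*}^2/\|\mathcal{Y}\|_F^2.
\end{equation}
Let $\bm{B}_j$ be the $n_3\times d$ block diagonal matrix whose blocks are the rows $\sqrt n\,\widehat{\mathcal{U}}^{(k)}(j,:)$, and let $\bm{z}_j=\sqrt n\,\widehat{\mathcal{Y}}(j,1,:)/(c\|\mathcal{Y}\|_F)$. Each $\widehat{\mathcal{U}}^{(k)}$ has orthonormal columns, which are orthogonal to $\widehat{\mathcal{Y}}^{(k)}$. Together with \eqref{eq:c} this gives \eqref{eq:model}, the bound on $\bm{B}_j$ being
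\begin{equation}\label{eq:K}
\|\bm{B}_j\|^2=n\max_k\|\widehat{\mathcal{U}}^{(k)}(j,:)\|_2^2
\le n\sum_k\|\widehat{\mathcal{U}}^{(k)}(j,:)\|_2^2
=nc^2\|\mathcal{P}\bullet\mathcal{E}_j\|_F^2\le K.
\end{equation}
The estimator is unchanged when $\mathcal{T}$ is replaced by $\mathcal{Y}$, and $\mathcal{P}_\Omega$ performs a least-squares fit in each transformed slice. Hence
\[
\|\mathcal{T}_\Omega-\mathcal{P}_\Omega\bullet\mathcal{T}_\Omega\|_F^2
=\frac1{c^2}\sum_k\min_{\bm{a}_k}\|\widehat{\mathcal{Y}}_\Omega^{(k)}-\widehat{\mathcal{U}}_\Omega^{(k)}\bm{a}_k\|_2^2
=\frac Rn\|\mathcal{Y}\|_F^2 .
\]

For elementwise-sampling, take
\begin{equation}\label{eq:element}
n=n_1n_3,\quad d=n_2n_3,\quad K=n_2n_3\mu(\bm{S}),\quad \nu=n_1n_3\|\bm{y}\|_\infty^2/\|\bm{y}\|_2^2,
\end{equation}
with $\bm{B}_j=\sqrt n\,\bm{V}(j,:)$ and $\bm{z}_j=\sqrt n\,\bm{y}_j/\|\bm{y}\|_2$. Then \eqref{eq:model} follows from $\bm{V}^H\bm{V}=\bm{I}$ and $\bm{V}^H\bm{y}=\bm{0}$, and the estimator equals $\frac Rn\|\bm{y}\|_2^2$.

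In either case, for $0<\delta<1$ put $\ell=\log(1/\delta)$ and
\begin{equation}\label{eq:abg}
\alpha=\sqrt{\frac{2(\nu-1)\ell}{m}}+\frac{2(\nu-1)\ell}{3m},\qquad
\beta=\bigl(1+2\sqrt\ell\bigr)^2,\qquad
\gamma=\sqrt{\frac{8K}{3m}\log\frac{2d}{\delta}}.
\end{equation}
With \eqref{eq:tubal} and \eqref{eq:element}, these are exactly the parameters of Theorems 1 and 2 of \cite{LLS2017}.

\subsection{Main Theorem with Tubal-sampling}

\begin{theorem}[{\cite[Theorem 1]{LLS2017}}]\label{thm:tubal}
Define $\alpha,\beta,\gamma$ by \eqref{eq:tubal} and \eqref{eq:abg}, and let $m$ be large enough that $\gamma<1$. With probability at least $1-4\delta$,
\[
\frac{m(1-\alpha)-c^2n_2\mu(\mathcal{S})\frac{\beta}{1-\gamma}}{n_1}\|\mathcal{Y}\|_F^2
\le\|\mathcal{T}_\Omega-\mathcal{P}_\Omega\bullet\mathcal{T}_\Omega\|_F^2
\le(1+\alpha)\frac m{n_1}\|\mathcal{Y}\|_F^2 .
\]
\end{theorem}

The condition $\gamma<1$ is also used in \cite{LLS2017} and cannot be dropped; see Remark \ref{rem:gamma}. Our proof rests on two lemmas, which are established in the Appendix.

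\begin{lemma}\label{lem:gram}
Let $\bm{X}_1,\ldots,\bm{X}_m$ be independent Hermitian $d\times d$ matrices with $\bm{0}\preceq\bm{X}_i\preceq K\bm{I}$ and $\E\bm{X}_i=\bm{I}$, and let $\bm{G}=\sum_i\bm{X}_i$. For $0<\gamma<1$,
\[
\Prob\left[\lambda_{\min}(\bm{G})\le\tfrac34(1-\gamma)m\right]\le d\exp\left(-\frac{3m\gamma^2}{8K}\right).
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $\bm{x}_1,\ldots,\bm{x}_m$ be bounded i.i.d.\ vectors in a Euclidean space, with mean zero and $m\E\|\bm{x}_1\|_2^2\le v$. For $b\ge0$ and $\tau>0$, put $\rho=\sqrt{2v\tau}+b\tau/3$.
\begin{enumerate}
\item[(a)] If the $\bm{x}_i$ are real scalars and $\bm{x}_i\le b$, then $\Prob[\sum_i\bm{x}_i>\rho]\le e^{-\tau}$.
\item[(b)] If $\|\bm{x}_i\|_2\le b$, then $\Prob[\|\sum_i\bm{x}_i\|_2>\rho]\le2e^{-\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tubal}]
It suffices to show that, under \eqref{eq:model} and $\gamma<1$,
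\begin{equation}\label{eq:goal}
m(1-\alpha)-\frac{K\beta}{1-\gamma}\le R\le m(1+\alpha)
\end{equation}
with probability at least $1-4\delta$. We may assume $\delta<1/4$, so that $\ell>1$. Put
\[
Z=\sum_i\|\bm{z}_{\Omega(i)}\|_2^2,\qquad
\bm{s}=\sum_i\bm{B}_{\Omega(i)}^H\bm{z}_{\Omega(i)},\qquad
\bm{G}=\sum_i\bm{B}_{\Omega(i)}^H\bm{B}_{\Omega(i)}.
\]
Then $R\le Z$, and $R=Z-\bm{s}^H\bm{G}^{-1}\bm{s}$ whenever $\bm{G}$ is invertible.

The variables $\|\bm{z}_{\Omega(i)}\|_2^2-1$ have mean zero, lie in $[-1,\nu-1]$, and have variance at most $\nu-1$. Apply Lemma \ref{lem:sum}(a) with $\tau=\ell$ to them and to their negatives, and apply Lemma \ref{lem:gram} to $\bm{G}$. Outside an event of probability at most $\delta+\delta+\delta/2$,
\begin{equation}\label{eq:good}
m(1-\alpha)-\ell/3\le Z\le m(1+\alpha),\qquad \lambda_{\min}(\bm{G})\ge\tfrac34(1-\gamma)m .
\end{equation}
This gives the upper bound in \eqref{eq:goal}.

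Since $R\ge0$, we may assume that the left side of \eqref{eq:goal} is positive. Then $m>m\alpha+4\ell$. In particular $\alpha<1$, so the square root in $\alpha$ is at least its radicand, and $m\alpha\ge\frac83(\nu-1)\ell$. It follows that $\nu\le3m/(8\ell)$.

The summands of $\bm{s}$ have mean zero, so Lemma \ref{lem:sum}(b) applies with $v=mK$, $b=\sqrt{K\nu}$, and $\tau=\ell+\frac12$. Note that $\sqrt\tau\le\tau/\sqrt\ell\le\sqrt\beta/2$. Outside an event of probability at most $2e^{-1/2}\delta<3\delta/2$,
\[
\|\bm{s}\|_2^2\le mK\left(\sqrt{2\tau}+\frac{\tau}{\sqrt{24\ell}}\right)^2
\le\frac{mK\beta}{4}\left(\sqrt2+\frac1{\sqrt{24}}\right)^2\le\frac23mK\beta .
\]
With probability at least $1-4\delta$, this bound and \eqref{eq:good} both hold, and then
\[
R\ge Z-\frac{\|\bm{s}\|_2^2}{\lambda_{\min}(\bm{G})}\ge m(1-\alpha)-\frac\ell3-\frac89\cdot\frac{K\beta}{1-\gamma}.
\]
As $\ell/3\le\beta/9$ and $K/(1-\gamma)\ge1$, we obtain \eqref{eq:goal}.
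\end{proof}

\begin{remark}\label{rem:gamma}
The sample size condition printed in \cite[Theorem 1]{LLS2017} amounts to $\gamma\le c$, while the proof there assumes $\gamma<1$ through its Lemma 3. When $c>1$, the statement is false without the latter assumption. To see this, fix $m>\frac83K\log(8d)$, so that $\gamma=1$ at some $\delta_0<1/4$, and let $\delta$ increase to $\delta_0$. Then $\gamma$ decreases to $1$, and the lower bound tends to $+\infty$ while the upper bound stays bounded.
\end{remark}

\begin{remark}
The proofs of Lemmas 1 and 2 of \cite{LLS2017} use, respectively, the bound $\bigl|\|\bm{z}_j\|_2^2-1\bigr|\le\nu-1$, which can fail for $\nu<2$, and the condition $m\ge4\nu\ell$, which is not a hypothesis of the theorem. The proof above needs neither.
\end{remark}

\subsection{Main Theorem with Elementwise-sampling}

\begin{theorem}[{\cite[Theorem 2]{LLS2017}}]\label{thm:element}
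Define $\alpha,\beta,\gamma$ by \eqref{eq:element} and \eqref{eq:abg}, and let $m>\frac83n_2n_3\mu(\bm{S})\log(2n_2n_3/\delta)$. With probability at least $1-4\delta$,
\[
\frac{m(1-\alpha)-n_2n_3\mu(\bm{S})\frac{\beta}{1-\gamma}}{n_1n_3}\cos^2(\theta)\|\mathcal{Y}\|_F^2
\le\|\bm{t}_\Omega-\bm{P}_\Omega\bm{t}_\Omega\|_2^2
\le\frac{(1+\alpha)m}{n_1n_3}\cos^2(\theta)\|\mathcal{Y}\|_F^2 .
\]
\end{theorem}

\begin{proof}
The hypothesis says that $\gamma<1$ (at equality the lower bound is undefined). Multiply \eqref{eq:goal} by $\|\bm{y}\|_2^2/n=\cos^2(\theta)\|\mathcal{Y}\|_F^2/(n_1n_3)$.
\end{proof}

\begin{remark}\label{rem:without}
Both theorems also hold when $\Omega$ is a uniformly random set of $m$ distinct indices. Hoeffding's comparison \cite{Hoeffding1963,GN2010} states that a convex function of the sum of $m$ draws from a finite family of vectors has no larger mean without replacement than with replacement. Our tail bounds come from Markov's inequality for the convex functions $e^{-\gamma\lambda_{\min}(\bm{G})/K}$, $e^{\pm\eta Z}$, and $\cosh(\eta\|\bm{s}\|_2)$, so they carry over.
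\end{remark}

\subsection{Main Results with DFT and DCT}

Condition \eqref{eq:c} holds with $c^2=n_3$ for the DFT, and with $c=1$ for the orthonormal discrete cosine transform (DCT). The modified DCT of \cite[Sec.~III-D]{LLS2017} does not satisfy \eqref{eq:c}: for $n_3=2$ its matrix has columns $(1,1)^H$ and $(2,0)^H$. It therefore lies outside the setting of Theorem \ref{thm:tubal}. Theorem \ref{thm:element} does not use \eqref{eq:c} and applies to all three transforms.

Keeping the maximum in \eqref{eq:K}, rather than bounding it by the sum, gives the following refinement.

\begin{corollary}
Theorem \ref{thm:tubal} remains true when $c^2\mu(\mathcal{S})$ is replaced, in $\gamma$ and in the lower bound, by
\[
\mu_*=\frac{n_1}{n_2}\max_{j,k}\|\widehat{\mathcal{U}}^{(k)}(j,:)\|_2^2 .
\]
\end{corollary}

For the DFT we have $\mu(\mathcal{S})\le\mu_*\le n_3\mu(\mathcal{S})$. Thus the number of tubes needed for $\gamma<1$ drops by a factor of up to $n_3$.

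\section{Conclusion}
\label{sec:conclusion}

We have derived the two energy bounds of \cite{LLS2017}, with their original constants, from one estimate for a sampled least-squares problem. The only noncommutative step is the lower bound on the Gram matrix, and it reduces to counting the distinct letters of a random word.

\appendix[Proof of Lemmas]

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Put $\bm{A}_i=\bm{I}-\bm{X}_i/(2K)$ and $\varepsilon=3/(4K)<1$. Since $\bm{X}_i^2\preceq K\bm{X}_i$, we have $\bm{A}_i^2\preceq\bm{I}-\varepsilon\bm{X}_i$. Hence
\[
\|\bm{A}_i\|\le1,\qquad \E\bm{A}_i^2\preceq(1-\varepsilon)\bm{I}.
\]
Independently of the matrices, draw a word $J_1\cdots J_N$ whose length $N$ is Poisson with mean $\gamma m$ and whose letters are independent and uniform in $[m]$. Let $\bm{W}=\bm{A}_{J_N}\cdots\bm{A}_{J_1}$, the empty product being $\bm{I}$.

First, fix the matrices and average over the word:
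\[
\E[\bm{W}\mid\bm{X}_1,\ldots,\bm{X}_m]=e^{-\gamma m}\sum_{p\ge0}\frac{\gamma^p}{p!}\Bigl(\sum_i\bm{A}_i\Bigr)^p=e^{-\gamma\bm{G}/(2K)} .
\]

Secondly, fix the word and average over the matrices, building the product one factor at a time from $\|\bm{I}\|_F^2=d$. Let $\bm{Q}$ be the product so far and $i$ the next letter. If $i$ has already occurred, we use $\|\bm{A}_i\bm{Q}\|_F\le\|\bm{Q}\|_F$. If not, $\bm{A}_i$ is independent of $\bm{Q}$, and
\[
\E\|\bm{A}_i\bm{Q}\|_F^2=\E\,\text{trace}\bigl(\bm{Q}^H(\E\bm{A}_i^2)\bm{Q}\bigr)\le(1-\varepsilon)\E\|\bm{Q}\|_F^2 .
\]
So a word with $D$ distinct letters gives $\|\bm{W}\|_F^2$ a mean of at most $d(1-\varepsilon)^D$.

The multiplicities of the $m$ letters are independent Poisson variables with mean $\gamma$. Hence $D$ is binomial, with $m$ trials and success probability $q=1-e^{-\gamma}\ge\gamma-\gamma^2/2$. By Jensen's inequality,
\[
\E e^{-\gamma\lambda_{\min}(\bm{G})/K}\le\E\bigl\|e^{-\gamma\bm{G}/(2K)}\bigr\|_F^2\le\E\|\bm{W}\|_F^2\le d(1-\varepsilon q)^m\le d\,e^{-\varepsilon m(\gamma-\gamma^2/2)} .
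\]
If $\lambda_{\min}(\bm{G})\le\frac34(1-\gamma)m$, then $e^{-\gamma\lambda_{\min}(\bm{G})/K}\ge e^{-\varepsilon m(\gamma-\gamma^2)}$. By Markov's inequality, this has probability at most $d\,e^{-\varepsilon m\gamma^2/2}$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
The case $v=0$ is trivial. Otherwise define $\eta$ and $\kappa$ by
\[
\frac1\eta=\sqrt{\frac{v}{2\tau}}+\frac b3,\qquad \kappa=\frac{\eta^2}{2(1-b\eta/3)},
\]
so that $b\eta<3$ and $\kappa v-\eta\rho=-\tau$. For every real $w\le b$,
\begin{equation}\label{eq:exp}
e^{\eta w}-\eta w\le1+\kappa w^2 .
\end{equation}
This follows from Taylor's formula if $w\le0$, and from the exponential series and $k!\ge2\cdot3^{k-2}$, $k\ge2$, if $w>0$. Write $\bm{x}=\sum_i\bm{x}_i$.

(a) By \eqref{eq:exp} and independence, $\E e^{\eta\bm{x}}\le(1+\kappa v/m)^m\le e^{\kappa v}$. Markov's inequality gives the claim.

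(b) Regard the space as real, and expand $\|\bm{x}\|_2^{2p}$ as the sum of $\langle\bm{x}_{i_1},\bm{x}_{i_2}\rangle\cdots\langle\bm{x}_{i_{2p-1}},\bm{x}_{i_{2p}}\rangle$ over all words $i_1\cdots i_{2p}$. There are $(2p)!/\prod_ik_i!$ words in which the letters have multiplicities $k_1,\ldots,k_m$. The term of such a word has mean zero if some $k_i=1$, and it is always at most $\prod_i\|\bm{x}_i\|_2^{k_i}$. Sum over $p$ with weights $\eta^{2p}/(2p)!$, and drop the requirement that $\sum_ik_i$ be even:
\[
\E\cosh(\eta\|\bm{x}\|_2)\le\prod_{i=1}^m\sum_{k\ne1}\frac{\eta^k\E\|\bm{x}_i\|_2^k}{k!}
=\Bigl(\E\bigl[e^{\eta\|\bm{x}_1\|_2}-\eta\|\bm{x}_1\|_2\bigr]\Bigr)^m\le e^{\kappa v},
\]
again by \eqref{eq:exp}. Markov's inequality and $\cosh(\eta\rho)\ge e^{\eta\rho}/2$ complete the proof.
\end{proof}

\end{document}
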